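# Quadratic Penalties Whose Local Minima Match Any Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary linear program can be relaxed by adding a quadratic penalty to its linear objective and minimizing over a box. Huang et al. (2026) gave conditions that make every local minimizer binary and feasible, but these conditions do not control its cost. In this paper, we determine how good the local minima can be made when the penalty is fixed before the costs are known. If optimal solutions must appear as exactly binary minimizers, then no smooth penalty, of any size, improves substantially on single-bit local search. An arbitrarily small rounding tolerance changes the answer. For every polynomial-time algorithm, we construct one polynomial-size quadratic penalty such that, for all polynomially bounded integer costs, every local minimizer rounds to a feasible solution at least as good as the algorithm's output. Every global minimizer rounds to an optimum. The same holds for a purely binary quadratic model decoded by majority vote. For metric TSP, all local minima are then $3/2$-approximate. For matching, knapsack and open-pit mining they are optimal, and a second construction also removes suboptimal saddle points. Convex quadratic penalties for matching need exponential size.

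## 1 Introduction

Quadratic unconstrained binary optimization (QUBO) models replace constraints by a quadratic penalty. Since Hopfield and Tank (1985), such models have been relaxed to a box and minimized by local dynamics. For a feasible set $\mathcal F\subseteq\{0,1\}^n$ and costs $w$, the relaxed objective is
$$
f_w(x,y)=w^\top x+V(x,y),\qquad (x,y)\in[0,1]^N. \tag{1}
$$
Here $y$ collects auxiliary variables, and the penalty weight is absorbed into $V$. The penalty describes $\mathcal F$ and does not depend on $w$.

Huang et al. (2026) showed that a diagonal-free, integral, locally repairable penalty with a large weight has only binary feasible local minimizers. They call this *local correctness*. It ensures that a local solver returns a solution, but that solution may be the worst one.

**Central question.** *Which guarantees on cost can one polynomial-size quadratic penalty impose on all local minima of (1), for all $w$ at once?*

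The independence of $V$ from $w$ is essential. Otherwise one could solve the instance first and build a penalty around the answer.

**Why exact binarity is an obstacle.** At a vertex of the box, first-order optimality is tested one coordinate at a time. A smooth penalty that holds a solution in place whenever it is optimal therefore also holds it in place for many other costs. For the traveling salesman problem (TSP), we show that every tour becomes a local minimizer.

**Our approach.** We allow $x$ to stop within $\varepsilon$ of a vertex. Its small displacement reveals $w$, so auxiliary variables can run an algorithm on $w$. This alone is not enough. The computation must exert very weak forces, or it would distort both the displacement and the objective. Feasibility, on the other hand, requires strong forces. We resolve the conflict with three ingredients:

- a circuit evaluator with polynomial weights and a unique stationary point;
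- two slots that hold weighted feasible solutions, with $x$ close to their sum;
- weak masks that let a nearly empty slot fill only with the computed solution.

If the computed solution is cheaper than the current one, the objective itself moves weight from one slot to the other.

**Implications.** With polynomially bounded data, the guarantees attainable by these landscapes are exactly those attainable in polynomial time. This is a statement about the power of formulations. The penalties contain a circuit for the algorithm, so they do not yield faster algorithms.

The contributions are as follows.

- **Structural obstruction.** Local correctness is attainable for every binary program with a known feasible point. However, exact binarity forces poor local minima (Proposition 2.3 and Theorem 2.4).
- **General quality guarantee.** One quadratic penalty matches any given algorithm at all local minima and preserves the global optimum (Theorem 2.6). So does one purely binary QUBO (Corollary 2.7).
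- **No spurious stationary points.** For tractable problems, plain projected gradient descent (PGD) can be made to succeed from every starting point (Theorem 2.8).
- **Characterization and separation.** The guarantee has a converse (Theorem 2.9), and convex quadratic penalties cannot attain it (Proposition 3.1).

### 1.1 Related studies

Huang et al. (2026) treat precedence, packing, assignment and unit-coefficient knapsack constraints. For general knapsack constraints, their repair changes the objective values at binary points. Sun et al. (2026) show that the standard independent-set relaxation stalls at points that a $(1,2)$-swap would improve. Theorem 2.4 shows that such failures are shared by all smooth penalties that are exact for linear costs. Bruck and Goodman (1990) proved that a polynomial-size network whose stable states solve an NP-hard problem implies $\mathrm{NP}=\mathrm{coNP}$.

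The simulation of circuits by quadratic energies is classical. Schäffer and Yannakakis (1991) proved P-completeness of local search with small weights. Orponen (1996) showed that Hopfield networks with polynomial weights compute $\mathrm{P/poly}$. Lemma 2.5 is a version of this idea for fractional stationary points. Keeping two candidate solutions goes back to reductions of Krentel (1989), and our slots resemble the disjunctive formulations of Balas (1985). In the earlier simulations, the input is written into the energy or into designated units. Here it enters only as the true cost of the output variables, and the global optimum must be preserved.

Fearnley et al. (2024) simulate gradients of circuits by box-constrained quadratics, using exponentially graded weights. Deligkas et al. (2026) obtain polynomial coefficients by moving the exponential precision into the variables. Theorem 2.8 keeps both the coefficients and the precision polynomial, which is what lets PGD converge quickly. Its use of several shifted grids is borrowed from that literature (Daskalakis et al., 2009; Fearnley et al., 2024).

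Requiring one formulation for all objectives is also the convention for extended formulations. There, matching needs exponential size (Rothvoss, 2017; Braun and Pokutta, 2015).

## 2 Main Theory: Quality of Local Minima

### 2.1 Problem Setting

Let $\mathcal F\neq\emptyset$, $P=\operatorname{conv}\mathcal F$, $\operatorname{opt}(w)=\min_{v\in\mathcal F}w^\top v$ and $\mathcal W=\{-W,\dots,W\}^n$. Write $z=(x,y)$. A coordinate $z_i$ is *diagonal-free* if $V$ has no $z_i^2$ term.

Circuits are Boolean with fan-in at most two, and their size counts inputs and gates. A *verifier* is a circuit that accepts exactly $\mathcal F$. Every system of linear inequalities has a verifier of polynomial size. A *solver* $A$ is a circuit that reads the bits $\mathbf 1[w_i\ge k]$, for $-W<k\le W$, and outputs $A(w)\in\{0,1\}^n$. It need not be optimal.

**Definition 2.1 (Stationary and settled points).** A point $z$ of the box is *$\delta$-stationary* for $f$ if, for all $i$,
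$$
z_i>0\Rightarrow \partial_if(z)\le\delta,\qquad z_i<1\Rightarrow\partial_if(z)\ge-\delta .
$$
It is *stationary* if this holds with $\delta=0$. It is *$\delta$-settled* if it is $\delta$-stationary and every diagonal-free coordinate is within $\delta$ of $\{0,1\}$.

At a $\delta$-stationary point, $\langle\nabla f(z),d\rangle\ge-\delta\|d\|_1$ for every feasible direction $d$.

Let $\Lambda\ge1$ bound the spectral norm of the Hessian of a quadratic $f$, and let $\Delta$ bound $\max f-\min f$ on the box. PGD takes steps $z^+=\Pi_{[0,1]^N}(z-\nabla f(z)/\Lambda)$. *Rounded PGD* precedes each step by setting the diagonal-free coordinates, one at a time, to a best value in $\{0,1\}$.

**Lemma 2.2 (Convergence).** From any start and within $1+8\Lambda\Delta/\delta^2$ steps, PGD produces a $\delta$-stationary point and rounded PGD produces a $\delta$-settled point.

### 2.2 Feasibility and the Price of Exact Binarity

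We first show that local correctness by itself requires only one known feasible point.

**Proposition 2.3 (Local correctness is always attainable).** Given a verifier of size $s$ and a point $v^0\in\mathcal F$, one can construct a diagonal-free quadratic $V\ge0$, with $O(s)$ variables and integer coefficients of magnitude $O(s^2)$, such that for binary $x$:

1. $\min_yV(x,y)=0$ if and only if $x\in\mathcal F$;
2. if $x\notin\mathcal F$, then no point $(x,y)$ is $\frac12$-stationary for $V$.

This penalty satisfies conditions (C1)–(C3) of Huang et al. (2026). The next result shows that no penalty of this kind can control cost.

**Theorem 2.4 (Exact binarity forces poor local minima).** Let $V$ be any $C^1$ function on $[0,1]^N$, with $N$ arbitrary. Suppose that whenever $w\in\mathcal W$ has a unique optimal solution $v$, some global minimizer of $f_w$ has $x=v$.

Let $\|w\|_\infty\le W-2$ and $v\in\mathcal F$. If every feasible point at Hamming distance one from $v$ costs at least $w^\top v+2$, then $f_w$ has a local minimizer with $x=v$.

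In particular, if all feasible points have the same number of ones, then every one of them occurs as a local minimizer.

### 2.3 Local Minima That Match an Algorithm

The construction uses the following evaluator.

**Lemma 2.5 (Circuit evaluation).** For every circuit with $T$ gates there is a diagonal-free quadratic $E(b,u)$, with at most $4T$ variables $u$ and integer coefficients of magnitude $O(T^2)$, with the following property. For every binary input $b$, the function $E(b,\cdot)$ has exactly one $\frac12$-stationary point. At that point $u$ is binary, $E=0$, and the value of each gate is a fixed sum of coordinates of $u$.

We can now state the main theorem. Throughout, $\varepsilon\le\frac14$ is the reciprocal of an integer.

**Theorem 2.6 (Main theorem).** Let a verifier and a solver $A$ have total size $s$. In time $\operatorname{poly}(s,1/\varepsilon)$ one can construct a quadratic $V$ in $N=O(s)$ variables and a number $\delta>0$. The coefficients of $V$, their common denominator and $1/\delta$ are bounded by $\operatorname{poly}(s,1/\varepsilon)$. For every $w\in\mathcal W$ with $A(w)\in\mathcal F$:

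1. Every $\delta$-settled point of $f_w$ satisfies
$$\|x-v\|_\infty\le\varepsilon\quad\text{for some }v\in\mathcal F\text{ with }w^\top v\le w^\top A(w).$$
2. Every local minimizer is $\delta$-settled. Every stationary point that is not $\delta$-settled has negative curvature along a direction supported on two interior coordinates.
3. At every global minimizer, $w^\top v=\operatorname{opt}(w)$.

By Lemma 2.2, rounded PGD finds a solution as in part 1 in polynomially many steps from every start. By Theorem 2.4, the statement is false for $\varepsilon=0$; see Section 3.2.

Continuous variables are not needed. It suffices to replicate the decision variables.

**Corollary 2.7 (A purely binary model).** Given a verifier and a solver as above, one can construct in polynomial time an integer $K$ and a QUBO
$$
\frac1K\sum_{i=1}^n\sum_{k=1}^Kw_i\,x_{ik}+\widetilde V(x,y)
$$
in $\operatorname{poly}(s)$ bits, where $\widetilde V$ is diagonal-free and independent of $w$. For every $w\in\mathcal W$ with $A(w)\in\mathcal F$, the following hold. At every point with no improving bit flip, the majority values $v_i$ of $x_{i1},\dots,x_{iK}$ satisfy $v\in\mathcal F$ and $w^\top v\le w^\top A(w)$. At every global minimizer, $v$ is optimal. Every sequence of improving flips has length $\operatorname{poly}(s)$.

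### 2.4 Removing Suboptimal Saddle Points

The penalty of Theorem 2.6 may have saddle points of high cost. For an exact solver, a different construction excludes them and also permits real costs.

**Theorem 2.8 (No spurious stationary points).** There is a polynomial $W_0$ with the following property. Let $W\ge W_0(n,1/\varepsilon)$, and let $A$ be a solver of size $s$ that is optimal on all of $\mathcal W$. In time $\operatorname{poly}(s,1/\varepsilon)$ one can construct a quadratic $V$ and a number $\delta>0$, with coefficients and $1/\delta$ bounded by $\operatorname{poly}(s,1/\varepsilon)$, such that for every real $w\in[-1,1]^n$, every $\delta$-stationary point of $f_w$ satisfies
$$
\operatorname{dist}(x,P)\le\varepsilon,\qquad w^\top x\le\operatorname{opt}(w)+\varepsilon .
$$

### 2.5 A Unified Criterion for Local Quality

Consider a family of feasible sets given by verifiers. Fix a class of admissible costs, such as metrics. Fix also a target value for each instance, such as $\frac32\operatorname{opt}(w)$. Call $v\in\mathcal F$ *good* if its cost is at most the target. Below, "polynomial" refers to the size of the verifier and to $W$.

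**Theorem 2.9 (Characterization).** The following are equivalent.

1. A deterministic polynomial-time algorithm finds a good solution for every admissible $w\in\mathcal W$.
2. From the verifier and $W$ alone, one can construct in polynomial time a quadratic $V$ and a number $\delta$, with polynomially bounded coefficients and $1/\delta$, such that for all admissible $w\in\mathcal W$, every $\delta$-settled point of $f_w$ rounds to a good solution.

*Proof.* Given 1, convert the algorithm into a circuit and apply Theorem 2.6. Given 2, run rounded PGD and apply Lemma 2.2. Each step applies a fixed rational affine map together with clipping and rounding, so bit lengths remain polynomial. ∎

## 3 Examples

### 3.1 Open-Pit Mining and 0–1 Knapsack

Open-pit mining reduces to a minimum cut (Picard, 1976). Knapsack with arbitrary integer item sizes is solved by dynamic programming in time polynomial in $W$ and the input length. For both problems, Theorem 2.6 gives a penalty whose local minimizers all round to optimal solutions, and Theorem 2.8 also applies.

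For multi-constraint knapsack, the zero vector is feasible. Proposition 2.3 therefore gives a locally repairable penalty that preserves the cost of every feasible solution. The over-corrected penalty of Huang et al. (2026) does not preserve these costs.

### 3.2 Traveling Salesman Problem

Let $\mathcal F$ consist of the edge vectors of tours on $q$ cities. Let $A$ run the algorithm of Christofides (1976) on metric costs and return a fixed tour otherwise. Theorem 2.6 gives one penalty, depending only on $q$ and $W$, whose local minimizers are $3/2$-approximate for every metric in $\mathcal W$. Its global minimizers are optimal tours. Corollary 2.7 gives a Hopfield network with the same guarantee, in which the distances enter only as biases.

Under exact binarity, every tour is instead a local minimizer. For example, split the cities into two equal groups, with distance $1$ within groups and $q$ between them, and take $W=q+2$. The optimum is $3q-2$, while an alternating tour costs $q^2$. Thus an arbitrarily small rounding tolerance lowers the worst local approximation ratio from more than $q/3$ to at most $3/2$.

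### 3.3 Matching

Let $\mathcal F$ be the set of matchings of $K_q$, with $q$ even and $n=\binom q2$. Take $W=16n$ and $\varepsilon=1/(16n)$. With the algorithm of Edmonds (1965), Theorem 2.6 gives a polynomial-size penalty whose local minimizers are all within $\varepsilon$ of optimal matchings. Nonconvexity is necessary for this.

**Proposition 3.1 (Convex penalties are exponentially larger).** Let $V$ be a convex quadratic on $[0,1]^N$. Suppose that for every $w\in\mathcal W$, some minimizer of $f_w$ has $x$ within $\ell_\infty$-distance $\varepsilon$ of an optimal point of $P$. Then $N\ge2^{\Omega(q)}$.

## 4 Conclusion

We determined the solution quality that a fixed quadratic penalty can guarantee. Exactly binary formulations can secure feasibility from one known solution, but they retain essentially all the local optima of single-bit search. With a small rounding tolerance, or with replicated variables, quadratic penalties attain the guarantee of every polynomial-time algorithm. Our polynomial bounds are large, and finding small penalties with these guarantees for particular problems remains open.

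# Appendix

Appendices A–D prove the preliminary results. Appendix E proves the main theorem, and Appendix F proves its binary version. Appendices G and H prove Theorem 2.8 and Proposition 3.1. Parameters are local to each appendix.

**Encoding of circuits.** A *state* of a gate assigns values to its argument wires and its output wire, consistently with the gate. The states of a gate form its *block*, which has at most four elements. Two states *conflict* if they assign different values to some wire. In particular, distinct states of one block conflict. For a verifier, we delete the rejecting states of the output gate.

Given a variable $u_a\in[0,1]$ for each state $a$, let $o_t(u)$ be the sum of the variables in block $t$. Define
$$
\operatorname{conf}(u)=\sum_{\{a,a'\}\text{ in conflict}}u_au_{a'} .
$$
When the inputs $b$ are supplied externally, $\operatorname{conf}(b,u)$ also contains $u_ab_i$ if $a$ assigns $0$ to input $i$, and $u_a(1-b_i)$ if it assigns $1$. In both cases, write $c_a=\partial\operatorname{conf}/\partial u_a\ge0$. A conflict-free choice of one state per block is an evaluation of the circuit.

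## A Proof of Lemma 2.2

Rounding does not increase $f$, because $f$ is affine in each diagonal-free coordinate. A gradient step decreases $f$ by at least $\frac\Lambda2\|z^+-z\|_2^2$. Hence one of the first $1+8\Lambda\Delta/\delta^2$ steps has $\|z^+-z\|_2\le\delta/(2\Lambda)$.

By the definition of the projection, the vector $\nabla f(z)+\Lambda(z^+-z)$ satisfies the sign conditions of Definition 2.1 at $z^+$ with zero tolerance. It is within $2\Lambda\|z^+-z\|_2\le\delta$ of $\nabla f(z^+)$, so $z^+$ is $\delta$-stationary. In rounded PGD the diagonal-free coordinates of $z$ are binary, so $z^+$ is $\delta$-settled. ∎

## B Proof of Proposition 2.3

Let the verifier have $r$ gates. Put $|u|=\sum_au_a$, $K=2(r+n+1)$ and $M=8(K+1)$. With one further variable $\lambda$, define
$$
V=M\operatorname{conf}(x,u)+\lambda\big(|u|+\|x-v^0\|_1\big)+(1-\lambda)K(r-|u|).
$$
The term $\|x-v^0\|_1$ is affine on the box, so $V$ is a diagonal-free quadratic.

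At binary points, $\operatorname{conf}\ge\sum_t(o_t-1)=|u|-r$. Hence $V\ge0$ there, and by multilinearity on the whole box. At a binary zero of $V$, either $\lambda=1$ and $x=v^0$, or $\lambda=0$ and $u$ is an accepting evaluation on $x$. Conversely, an accepting evaluation gives a zero. This proves part 1.

Suppose that $x\notin\mathcal F$ is binary and $(x,u,\lambda)$ is $\frac12$-stationary. Since $\partial V/\partial u_a\ge Mc_a-K$, the bound $c_a\ge\frac18$ forces $u_a=0$. So each block either has one variable that is at least $\frac18$ and no other nonzero variable, or has $o_t<\frac12$. If all blocks were of the first kind, they would give an accepting evaluation on $x$. Hence $r-|u|\ge\frac12$, and
$$\partial V/\partial\lambda\le r+n-K/2=-1 .$$
This forces $\lambda=1$. Then $\partial V/\partial u_a\ge1$ forces $u=0$. Finally $\partial V/\partial x_i=1-2v_i^0$ forces $x=v^0$, a contradiction. ∎

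## C Proof of Theorem 2.4

Choose $y^v$ minimizing $V(v,\cdot)$, and put $\sigma_j=1-2v_j$. Fix $i$ and define $w'\in\mathcal W$ as follows. Set $\sigma_jw'_j=W$ for $j\ne i$. Set $\sigma_iw'_i=1$ if flipping bit $i$ of $v$ gives a feasible point, and $\sigma_iw'_i=1-W$ otherwise.

Under $w'$, every other feasible point costs at least one more than $v$. Hence some $(v,y)$ is a global minimizer of $f_{w'}$, and therefore so is $(v,y^v)$. This gives
$$\sigma_i\big(w'_i+\partial_iV(v,y^v)\big)\ge0 .$$
In both cases the assumptions imply $\sigma_iw_i\ge\sigma_iw_i'+1$. Thus $\sigma_i\partial_if_w(v,y^v)\ge1$ for every $i\le n$.

By continuity, these quantities stay positive near $(v,y^v)$. For nearby points of the box we obtain $f_w(x,y)\ge f_w(v,y)\ge f_w(v,y^v)$. ∎

## D Proof of Lemma 2.5

Order the gates topologically. Put $K_t=4(T-t)$ and $\theta=1/(4T)$, and define
$$
E(b,u)=\sum_{t=1}^T(1-o_t)+\sum_{t=1}^{T-1}K_t\,o_{t+1}(1-o_t)+120T^2\operatorname{conf}(b,u).
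$$
The middle sum is the parent penalty of open-pit mining on a chain, with graded weights. Set $o_0=1$ and $o_{T+1}=0$. For a state $a$ in block $t$,
$$
\partial E/\partial u_a=-1+K_{t-1}(1-o_{t-1})-K_to_{t+1}+120T^2c_a .
$$
Let $b$ be binary and let $u$ be $\frac12$-stationary.

*Step 1: conflicts are removed.* Since each $o_t\le4$, the first three terms sum to at least $-29T$. So $c_a\ge\theta$ forces $u_a=0$. It follows that $o_t\le1$ for all $t$: either one variable in the block is at least $\theta$ and the others vanish, or $o_t<4\theta\le1$.

*Step 2: a nearly empty block empties all later blocks.* If $o_t<\theta$, each derivative in block $t+1$ is at least $-1+K_t(1-\theta)-K_{t+1}\ge2$. Hence $o_{t+1}=0$, and the argument repeats.

*Step 3: induction on the gates.* Suppose that the blocks before $t$ are the indicators of their correct states. Every incorrect state of block $t$ then has $c_a\ge1$, so its variable vanishes.

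Let $a$ be the correct state. Only later blocks can contribute to $c_a$. If $u_a\ge\theta$, their contributions vanish by Step 1. If $u_a<\theta$, they vanish by Step 2. Thus $c_a=0$ and $\partial E/\partial u_a\le-1$, which forces $u_a=1$.

So $u$ is the indicator of the evaluation on $b$, and $E=0$. A stationary point exists by compactness. The value of a gate is the sum of the variables of its states with output $1$. ∎

## E Proof of Theorem 2.6

### E.1 Construction

Encode the verifier as above, but give each of its $n$ inputs its own block of two states. Let $S$ be the set of states and $r\ge n$ the number of blocks. Conflict-free choices of one state per block correspond to the points $v\in\mathcal F$. Write $e(v)\in\{0,1\}^S$ for their indicator vectors. Let $a(i)$ be the state in which input $i$ equals $1$.

Build a circuit that computes $A(w)$ and runs the verifier on it. For each $a\in S$, add one gate that reports whether state $a$ occurs. Let $E(b,u)$ be the evaluator of this circuit, and let $\chi_a(u)$ be the sum representing the gate for $a$. These sums involve disjoint sets of variables. Let $D$ be a polynomially bounded integer that bounds $|E|$ and $\|\nabla E\|_\infty$ on the box.

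The auxiliary variables are the input bits $b_{ik}$, the evaluator variables $u$, two *slots* $\xi^1,\xi^2\in[0,1]^S$, two *masks* $m^1,m^2\in[0,1]^S$, and weights $\lambda_0,\lambda_1,\lambda_2$. Set
$$
\rho=\frac{\varepsilon}{100nW},\qquad \Gamma=\frac{8W}\rho,\qquad R=nW+2,\qquad H=5rW,\qquad G=3H,
$$
$$
\alpha_1=\frac1{600nW\Gamma},\quad \alpha_2=\frac{\alpha_1}{8D},\quad\alpha_3=\frac{\alpha_2}{16r},\quad \tau=\frac{\alpha_3}{4G},\quad M=\frac{16H}\tau,\quad\delta=\frac{\alpha_3}{100rG}.
$$
Note that $\tau\le\rho/8$. Define the affine functions
$$
p_i=\xi^1_{a(i)}+\xi^2_{a(i)},\qquad \omega_i=\Gamma\big(\rho+(1-2\rho)p_i-x_i\big).
$$
The penalty is
$$
\begin{aligned}
V={}&\frac{\|\omega\|_2^2}{2\Gamma}+\alpha_1\sum_{i,k}b_{ik}\big(k-\tfrac12-\omega_i\big)+\alpha_2E(b,u)\\
&+\sum_{j=1}^2\sum_{a\in S}m^j_a\Big(G\xi^j_a+\alpha_3\big(2\chi_a(u)-1\big)\Big)\\
&+M\sum_{j=1}^2\Big(\operatorname{conf}(\xi^j)+\frac12\sum_{t=1}^r\big(o_t(\xi^j)-\lambda_j\big)^2\Big)\\
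&+\frac M2(\lambda_0+\lambda_1+\lambda_2-1)^2+R\lambda_0+\frac{\lambda_2}2 .
\end{aligned}
$$
The first line ties $x$ to the slots, reads $w$ and runs the solver. The second line applies the masks. The third makes slot $j$ close to $\lambda_je(v)$ for some $v\in\mathcal F$. The last line charges $R$ for unused weight and breaks ties between the slots.

There are $O(s)$ variables. All coefficients are polynomially bounded integer multiples of $\alpha_3$. The diagonal-free coordinates are exactly $b$, $u$, $m^1$ and $m^2$.

Put $\kappa_1=0$, $\kappa_2=\frac12$ and
$$
h_i=\omega_i-\Gamma\alpha_1\sum_kb_{ik},\qquad \sigma^j_t=M\big(\lambda_j-o_t(\xi^j)\big),\qquad\mu=M(1-\lambda_0-\lambda_1-\lambda_2).
$$
Then $|h_i-\omega_i|\le1/300$. Let $g_{a(i)}=(1-2\rho)h_i$, and let $g_a=0$ for all other states. For $f=f_w$, $j\in\{1,2\}$ and $a$ in block $t$,
$$
\begin{aligned}
\partial f/\partial x_i&=w_i-h_i, &\qquad \partial f/\partial\xi^j_a&=g_a-\sigma^j_t+Gm^j_a+Mc_a(\xi^j),\\
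\partial f/\partial\lambda_0&=R-\mu,& \partial f/\partial\lambda_j&=\textstyle\sum_t\sigma^j_t-\mu+\kappa_j,\\
&&\partial f/\partial m^j_a&=G\xi^j_a+\alpha_3\big(2\chi_a(u)-1\big).
\end{aligned}\tag{2}
$$

### E.2 Structure of stationary points

Fix $w\in\mathcal W$ with $v^*=A(w)\in\mathcal F$, and fix a $\delta$-stationary point.

*Step 1: the residuals are small.* If $x_i=0$, then $\omega_i\ge8W$ and $\partial f/\partial x_i<-\delta$, which is impossible. So $x_i>0$, which gives $h_i\ge w_i-\delta$. Thus $g_a\ge-W-\delta$ for all $a$.

If block $t$ of slot $j$ has a positive variable $\xi^j_a$, then (2) gives $\sigma^j_t\ge g_a-\delta\ge-2W$. Otherwise $\sigma_t^j\ge0$. So $\sigma^j_t\ge-2W$ in all cases.

We also have $\mu\le R+\delta$. This follows from stationarity if $\lambda_0<1$, and from $\mu\le0$ if $\lambda_0=1$.

If $\lambda_j>0$, then $\sum_t\sigma^j_t\le\mu+\delta$, so each $\sigma^j_t\le R+1+2W(r-1)\le H$. If $\lambda_j=0$, then $\sigma^j_t\le0$. Finally, if $\mu<0$, then $\lambda_1$ or $\lambda_2$ is positive, and so $\mu\ge-2rW-\delta$.

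Thus $|\sigma^j_t|\le H$ and $|\mu|\le H$. Equivalently,
$$
|o_t(\xi^j)-\lambda_j|\le\tau/16,\qquad|\lambda_0+\lambda_1+\lambda_2-1|\le\tau/16. \tag{3}
$$

*Step 2: the solver is evaluated on the true costs.* By (3), $p_i\le1+\rho/2$. If $x_i=1$, then $\omega_i\le-\Gamma\rho/2=-4W$ and $\partial f/\partial x_i>\delta$, which is impossible. So $x_i$ is interior, and
$$|h_i-w_i|\le\delta,\qquad|\omega_i-w_i|\le\tfrac14 .$$

The derivative in $b_{ik}$ is within $\alpha_2D=\alpha_1/8$ of $\alpha_1(k-\frac12-\omega_i)$. It is therefore at most $-\alpha_1/8$ if $w_i\ge k$, and at least $\alpha_1/8$ otherwise. Hence $b_{ik}=\mathbf 1[w_i\ge k]$.

The masks contribute at most $4\alpha_3$ to each derivative in $u$. Since $(\delta+4\alpha_3)/\alpha_2\le\frac12$, the point $u$ is $\frac12$-stationary for $E(b,\cdot)$. By Lemma 2.5, $u$ is binary and $\chi(u)=e(v^*)$.

*Step 3: the contents of the slots.* Call slot $j$ *occupied* if $\lambda_j\ge\tau$, and *free* otherwise.

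In an occupied slot, (3) shows that every block has a variable of value at least $\tau/8$. A state in conflict with such a variable has derivative at least $-2W-H+M\tau/8=H-2W>\delta$, so its own variable vanishes. Hence
$$\operatorname{supp}\xi^j=\operatorname{supp}e(v^j)\quad\text{for some }v^j\in\mathcal F.$$

In a free slot, $\xi^j_a\le2\tau$, so $G\xi^j_a\le\alpha_3/2$. By (2) and Step 2, $m^j=\mathbf 1-e(v^*)$. A state with $m_a^j=1$ has derivative at least $G-H-2W>\delta$, so its variable vanishes. Hence
$$\operatorname{supp}\xi^j\subseteq\operatorname{supp}e(v^*).$$
For a free slot we set $v^j=v^*$.

### E.3 Quality of settled points

Assume now that the point is $\delta$-settled. Let $d^j$ be the direction that increases $\xi^j$ by $e(v^j)$ and $\lambda_j$ by $1$, so that $\|d^j\|_1=r+1$. By Step 3, $c_a(\xi^j)=0$ on the support of $e(v^j)$. The terms $\sigma^j_t$ in (2) cancel, and
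$$
\langle\nabla f,d^j\rangle=(1-2\rho)h^\top v^j+\kappa_j-\mu+G\langle m^j,e(v^j)\rangle .
$$
Define $\pi_j=w^\top v^j+\kappa_j-\mu$. Since $2\rho nW+n\delta+(r+1)\delta\le\frac1{20}$, stationarity gives
$$
\pi_j+G\langle m^j,e(v^j)\rangle\ \begin{cases}\le\ \ \frac1{20}&\text{if }-d^j\text{ is feasible},\\[2pt] \ge-\frac1{20}&\text{if }d^j\text{ is feasible}.\end{cases}\tag{4}
$$

*Step 4: bounds for each slot.* For a free slot, $d^j$ is feasible and the mask term is zero. So $\pi_j\ge-\frac1{20}$.

For an occupied slot, $-d^j$ is feasible, so $\pi_j\le\frac1{20}$. Moreover, (4) gives
$$G\langle m^j,e(v^j)\rangle\le H+nW+1<G(1-\delta).$$
Each mask coordinate is within $\delta$ of $\{0,1\}$, so those on the support of $e(v^j)$ are at most $\delta$. The mask term is therefore at most $Gr\delta\le\frac1{100}$.

*Step 5: some slot is free.* Suppose that both slots are occupied. By (3), the weights $\lambda_1,\lambda_2$ and all slot variables are then below $1$. So $d^1$ and $d^2$ are feasible, and (4) with Step 4 gives $|\pi_1|,|\pi_2|\le\frac1{10}$. This contradicts $\pi_2-\pi_1\in\mathbb Z+\frac12$.

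*Step 6: comparison with the solver.* For a free slot, Step 4 gives
$$\mu\le w^\top v^*+\tfrac12+\tfrac1{20}<R-1 .$$
Thus $\partial f/\partial\lambda_0>\delta$ and $\lambda_0=0$. By (3), the other slot $j$ has $\lambda_j\ge1-17\tau/16$, so it is occupied. Put $v=v^j$. Then
$$
w^\top v\le\mu+\tfrac1{20}<w^\top v^*+1 ,
$$
and integrality gives $w^\top v\le w^\top v^*$.

By (3) and Step 3, $\|p-v\|_\infty\le2\tau$. Since $x_i=\rho+(1-2\rho)p_i-\omega_i/\Gamma$,
$$
\|x-v\|_\infty\le\rho+2\tau+2W/\Gamma\le2\rho\le\varepsilon .
$$
This proves part 1.

### E.4 Local and global minimizers

At a stationary point, $b$ and $u$ are binary by Step 2. If the point is not $\delta$-settled, some $m^j_a$ lies in $(0,1)$. Its derivative vanishes, so (2) gives $\xi^j_a=\alpha_3/G\in(0,1)$. The Hessian on these two interior coordinates has determinant $-G^2<0$, so the point is not a local minimizer. This is the interior-independence argument of Huang et al. (2026), and it proves part 2.

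For part 3, note that $|k-\frac12-\omega_i|\le3\Gamma$ on the box. Only the terms weighted by $\alpha_1,\alpha_2,\alpha_3$ can be negative, so
$$V\ge-6nW\Gamma\alpha_1-D\alpha_2-8r\alpha_3\ge-\tfrac1{50}.$$
Let $\bar v$ be optimal. Consider the binary point with $x=\bar v$, $\xi^1=e(\bar v)$, $\lambda_1=1$ and all other variables zero. There $|\omega_i|=8W$, so $V\le4nW\rho+D\alpha_2\le\frac1{50}$.

A global minimizer is $\delta$-settled and has value at most that of this point. Its rounding $v$ therefore satisfies
$$w^\top v-2\rho nW-\tfrac1{50}\le\operatorname{opt}(w)+\tfrac1{50}.$$
By integrality, $v$ is optimal. ∎

## F Proof of Corollary 2.7

Apply Theorem 2.6 with $\varepsilon=\frac14$. Let $Q_i$ be the coefficient of $z_i^2$ in $V$, and choose a polynomially bounded integer $K\ge\max_iQ_i/\delta$. Replace each coordinate with $Q_i\ne0$ by the average of $K$ new bits, and each remaining coordinate by one bit. Remove squares of bits using $\beta^2=\beta$.

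Flipping one of the $K$ copies of $z_i$ changes the objective by $\pm\partial_if/K+Q_i/K^2$. An upward flip exists if $z_i<1$, and a downward flip exists if $z_i>0$. Flipping a diagonal-free coordinate changes the objective by $\pm\partial_if$. So a point with no improving flip represents a $\delta$-settled point, and part 1 of the theorem applies.

The comparison point in Appendix E.4 is binary, so the argument for global minimizers also applies. Finally, the objective values lie in a polynomially bounded range and are multiples of $\alpha_3/K^2$. This bounds the number of improving flips. ∎

## G Proof of Theorem 2.8

### G.1 Reduction to degree two

All variables range over unit boxes. Call $\Psi(x,y)$ an *$(\eta,\delta)$-lift* of $\Phi(x)$ if
$$\|\nabla_x\Psi(x,y)-\nabla\Phi(x)\|_\infty\le\eta$$
whenever $y$ is $\delta$-stationary for $\Psi(x,\cdot)$.

Lifts with disjoint auxiliary variables can be added, and their errors add. Lifts also compose. If $\eta'\le\delta/2$, then an $(\eta',\delta')$-lift of $\Psi$ is an $(\eta+\eta',\min\{\delta/2,\delta'\})$-lift of $\Phi$.

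**Lemma G.1.** Let $\Phi$ be a sum of at most $D$ terms of two kinds:

- a monomial of degree at most four, with coefficient at most $D$ in magnitude;
- a product $m(z)\varphi(z_i)$, where $m$ is a monic monomial of degree at most two and $\varphi$ is an explicit $C^1$ piecewise polynomial with $|\varphi|,|\varphi'|,\operatorname{Lip}\varphi'\le D$.

Then one can efficiently construct a quadratic $(\eta,\delta)$-lift of $\Phi$ whose size, coefficients and $1/\delta$ are at most $\operatorname{poly}(D,1/\eta)$.

*Proof.* First consider $\varphi(\ell)$, where $\ell\in[0,1]$ is a linear form in $z$ with coefficients in $[0,1]$. Put $\psi(\ell)=2D\ell-\varphi'(\ell)$. For an integer $J$, let $c_k=\psi(k/J)-\psi((k-1)/J)\in[D/J,3D/J]$ and define
$$
S(\ell,t)=\varphi(0)+\varphi'(0)\ell+D\ell^2+\sum_{k=1}^Jc_kt_k\,(k/J-\ell).
$$
Suppose that $t$ is $\delta$-stationary with $\delta<D/J^2$. Then $t_k=\mathbf 1[k/J<\ell]$, except possibly for the at most two indices with $|k/J-\ell|<1/J$. Hence $\sum_kc_kt_k=\psi(\ell)-\psi(0)+O(D/J)$, and
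$$\partial_\ell S=\varphi'(\ell)+O(D/J).$$
Integrating this estimate along the minimizers $t$ shows that $\min_tS(\ell,t)=\varphi(\ell)+O(D/J)$. At a $\delta$-stationary $t$, the value $S$ exceeds this minimum by $O(D/J^2)$. So for large $J$, the quadratic $S$ lifts $\varphi(\ell)$ and also approximates its value.

Monomials reduce to this case by the polarization identity, in which repeated variables are allowed:
$$
z_1\cdots z_d=\frac1{d!}\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\Big(\sum_{i\in I}z_i\Big)^d .
$$

Finally, write $m\varphi=(1+m)\varphi-\varphi$. Since $1+m\ge1$, any $t$ that is $\delta$-stationary for $(1+m)S(z_i,t)$ is $\delta$-stationary for $S$. The estimates on value and derivative then show that $(1+m)S$ lifts $(1+m)\varphi$. It is a polynomial of degree at most four, so we lift its monomials and compose. ∎

### G.2 The target function

Let $L=4n/\varepsilon^2$ and $g(x)=\frac L2\operatorname{dist}(x,P)^2$. This function is convex, with $\nabla g(x)=L(x-\Pi x)$, where $\Pi$ is the projection onto $P$.

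It suffices to construct a quadratic $(\varepsilon/(2n),\delta)$-lift $V$ of $g$ with $\delta\le\varepsilon/(2n)$. Indeed, at a $\delta$-stationary point of $f_w$, the vector $x$ is then $(\varepsilon/n)$-stationary for $w^\top x+g(x)$. Comparing with an optimal point of $\mathcal F$ and using convexity gives
$$w^\top x+g(x)\le\operatorname{opt}(w)+\varepsilon .$$
This yields the bound on cost. It also gives $g(x)\le2n$, which means $\operatorname{dist}(x,P)\le\varepsilon$.

### G.3 Approximate projections on shifted grids

Let $h$ be the reciprocal of an integer, to be chosen polynomially large in $n$ and $1/\varepsilon$. We require $W\ge2/h^2$.

For $c\in[0,1]^n$, apply the Frank–Wolfe method to $\frac12\|p-c\|_2^2$ over $P$, with steps $\gamma_t=2/(t+2)$; compare Jaggi (2013). Start at $A(0)$. At each step, call $A$ on the nearest integer vector to $W(p-c)$. This solves the linear subproblem with error at most $n/(2W)$. The optimality gaps therefore obey
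$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+\gamma_t\frac n{2W}+\gamma_t^2\frac n2 .$$
By induction, $\Delta_t\le n/(2W)+2n/(t+2)$ for $t\ge1$. After $t=8/h^2$ steps we obtain $p\in P$, with the fixed denominator $t(t+1)/2$, such that $\|p-c\|_2^2\le\operatorname{dist}(c,P)^2+nh^2$.

The function $\|x-p\|_2^2-\operatorname{dist}(x,P)^2$ is at least $\|p-\Pi x\|_2^2$, and its gradient is $2(\Pi x-p)$. Since $\Pi$ is nonexpansive, this gradient has norm at most $4\sqrt n\,h$ when $\|x-c\|_\infty\le h$. For all such $x$,
$$
\|p-\Pi x\|_2^2\le\|x-p\|_2^2-\operatorname{dist}(x,P)^2\le5nh^2. \tag{5}
$$

Put $K=n+1$, $\sigma=h/(2K)$ and $\Theta_k=h(\mathbb Z+k/K)$ for $k=1,\dots,K$. Each coordinate $x_i$ is at distance less than $\sigma$ from at most one $\Theta_k$. So for every $x$ there is an index $k_0$ with $\operatorname{dist}(x_i,\Theta_{k_0})\ge\sigma$ for all $i$.

For each $k$, build a circuit that reads the bits $\mathbf 1[x_i>\theta]$, for $\theta\in\Theta_k\cap[0,1]$. These bits specify a cell of the unit cube. The circuit takes $c$ to be the center of this cell and outputs the numerators of $p$ in binary. Let $E_k(b,u^k)$ be its evaluator, and let $p_k(u^k)$ be the linear function representing $p$.

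Replace each input bit by a $C^1$ piecewise quadratic function of $x_i$, with values in $[0,1]$, that equals the bit when $|x_i-\theta|\ge\sigma/4$. Denote the resulting input vector by $\beta_k(x)$.

### G.4 Selecting a grid

Let $T_k=\frac L2\|x-p_k(u^k)\|_2^2$, $\zeta=3Lnh^2$ and $\phi(t)=\max\{0,1-t^2\}^2$. Choose polynomially bounded numbers $M$ and $B$ such that, on the whole box and for all $k$,
$$M\ge1+4\|\nabla_{u^k}T_k\|_\infty,\qquad B\ge|T_k+ME_k|+g+\zeta .$$
Define
$$
d(t)=2\zeta\,\phi(t/\sigma)+2B\,\phi(2t/\sigma),\qquad
C_k=T_k+ME_k\big(\beta_k(x),u^k\big)+\sum_{i=1}^nd\big(\operatorname{dist}(x_i,\Theta_k)\big).
$$
For $t\ge0$, the function $d\geq 0$ has the following properties:

- $d(t)>B$ for $t\le\sigma/4$, and $d(t)>\zeta$ for $t\le\sigma/2$;
- $|d'(t)|\le4\zeta/\sigma=O(Ln^2h)$ for $t\ge\sigma/2$, and $d(t)=0$ for $t\ge\sigma$.

Let $B'\ge1$ be a polynomial bound on all $|C_k|$ and $\|\nabla_xC_k\|_\infty$. Put $\tau=h/(KB')$ and
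$$
\Phi(x,u,\lambda)=\sum_{k=1}^K(\lambda_k+\tau)C_k+\frac{B'}h\Big(\sum_k\lambda_k-1\Big)^2 .
$$
Fix $x$, and let $(u,\lambda)$ be $\delta_0$-stationary for $\Phi(x,\cdot)$, where $\delta_0=\frac14\min\{\tau,Lnh^2\}$.

*Step 1: readable grids compute correctly.* Call $k$ *readable* if $\operatorname{dist}(x_i,\Theta_k)>\sigma/4$ for all $i$. Then $\beta_k$ is binary and constant near $x$. By the choice of $M$ and $\delta_0$, the point $u^k$ is $\frac12$-stationary for $E_k$. Lemma 2.5 shows that $E_k=0$ and that $p_k$ satisfies (5). In particular,
$$0\le C_{k_0}\le g(x)+\tfrac52Lnh^2 .$$

*Step 2: only cheap grids have positive weight.* Put $\mu=(2B'/h)(1-\sum_k\lambda_k)$, so that $\partial\Phi/\partial\lambda_k=C_k-\mu$. We have $\mu\le C_{k_0}+\delta_0$. This follows from stationarity if $\lambda_{k_0}<1$, and from $\mu\le0$ otherwise. Hence
$$\lambda_k>0\ \Longrightarrow\ C_k\le\mu+\delta_0\le g(x)+\zeta .$$
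If $\mu<0$, then some $\lambda_k$ is positive, and $\mu\ge-B'-\delta_0$. Thus $|\mu|\le2B'$ and $|\sum_k\lambda_k-1|\le h$.

*Step 3: cheap grids give the correct gradient.* Let $\lambda_k>0$. Step 2 and the choice of $B$ show that $k$ is readable. Then $E_k=0$ and $T_k\ge g(x)$, so the terms $d$ in $C_k$ sum to at most $\zeta$. Therefore $\operatorname{dist}(x_i,\Theta_k)>\sigma/2$ for all $i$. By (5), in the $\ell_\infty$ norm,
$$\nabla_xC_k=L(x-p_k)+O(Ln^2h)=\nabla g(x)+O(Ln^2h).$$
The terms weighted by $\tau$ contribute at most $K\tau B'=h$ to the gradient. Together with Step 2 and $\|\nabla g\|_\infty\le L$, this gives
$$\|\nabla_x\Phi-\nabla g(x)\|_\infty=O(Ln^2h),$$
with an absolute implied constant.

Choose $h$ so that this error is at most $\varepsilon/(4n)$. The function $\Phi$ has the form required by Lemma G.1. Apply the lemma with $\eta=\min\{\delta_0/2,\varepsilon/(4n)\}$ and compose the two lifts. This gives the penalty required in Appendix G.2. ∎

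## H Proof of Proposition 3.1

We use Theorem 3.1 of Braun and Pokutta (2015) in the following form. Suppose that a linear image of a polyhedron contains all perfect matchings of $K_q$, and satisfies
$$x(E[U])\le\frac{|U|-1}2+\frac14$$
for every odd vertex set $U$, where $E[U]$ is the set of edges inside $U$. Then the polyhedron needs $2^{\Omega(q)}$ inequalities.

Normalize the minimum of $V$ on the box to be $0$, attained at $z^0$. By convexity,
$$V=\ell_0+\sum_{j=1}^N\ell_j^2,$$
where all $\ell_j$ are affine and $\ell_0(z)=\nabla V(z^0)^\top(z-z^0)\ge0$ on the box. Let $Q$ be the set of pairs $(z,t)$ with $z$ in the box and
$$
|\ell_j(z)|\le n,\qquad t_j\ge2a\,\ell_j(z)-a^2\quad\text{for }a\in\tfrac1N\mathbb Z\cap[-n,n],\qquad\ell_0(z)+\sum_jt_j\le n,
$$
where $j=1,\dots,N$. This polyhedron has $O(nN^2)$ inequalities. Its projection to $z$ contains every point of the box with $V\le n$. Every point of that projection has $V\le n+1$, because $t_j\ge\ell_j^2-1/N^2$.

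A matching $v$ is the unique optimum for $w=\mathbf 1-2v$. So some minimizer $z^v$ of $f_w$ has $\|x^v-v\|_\infty\le\varepsilon$. Comparing it with $z^0$ gives $V(z^v)\le n$. Hence the set
$$Q'=\operatorname{proj}_xQ+[-\varepsilon,\varepsilon]^n$$
contains every matching.

For an odd set $U$, take $w=-W\mathbf 1_{E[U]}$. The hypothesis gives $\min f_w\ge-W\big(\frac{|U|-1}2+n\varepsilon\big)$. Since $V\le n+1$ on the projection of $Q$, every $x\in Q'$ satisfies
$$
x(E[U])\le\frac{|U|-1}2+2n\varepsilon+\frac{n+1}W\le\frac{|U|-1}2+\frac14 .
$$
The set $Q'$ is a linear image of a polyhedron with $O(nN^2)$ inequalities. Therefore $N\ge2^{\Omega(q)}$. ∎
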